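# Which constrained convex minimization problems are split feasibility problems? A characterization and an optimal gradient-projection method

Claude

*Autonomous unpublished manuscript*

## Abstract

A split feasibility problem asks for $x\in C$ with $Fx\in Q$. It is usually solved by minimizing the proximity function $g(x)=\frac12d(Fx,Q)^2$ over $C$. We determine which objectives arise in this way: a nonnegative function on a Hilbert space is a proximity function with $\|F\|^2\le L$ if and only if its square root is convex and its gradient is $L$-Lipschitz.

We then find the exact complexity of minimizing these functions. Suppose that some point of $C$ within distance $R$ of the starting point $x_0\in C$ has residual $d(Fx,Q)\le\delta$, where $L$, $R$ and $\delta$ are known. In dimension at least $2N+2$, we compute the smallest residual that a deterministic method can guarantee from $N$ evaluations of $g$ and $\nabla g$. An explicit gradient-projection method attains it. In infinite dimension, the number of evaluations needed to reach the residual $\delta+\varepsilon$ is $M+O(\log(M+2))$, where
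$$M=\frac{\sqrt L\,R}{\delta}\sqrt{\frac\delta\varepsilon-\log\Big(1+\frac\delta\varepsilon\Big)}.$$
For $\delta=0$ this becomes $M=\sqrt LR/(\sqrt2\,\varepsilon)$, asymptotically half the number given by the optimal bound for general smooth convex minimization.

**MSC:** 90C25; 47H09; 65J15; 68Q25

**Keywords:** split feasibility problem; constrained convex minimization; proximity function; gradient-projection algorithm; oracle complexity

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $d(\cdot,C)$ for the distance function. Two classes of functions will be compared.

- A function $g:H\to\mathbb R$ is *$L$-smooth* if it is Fréchet differentiable and $\nabla g$ is $L$-Lipschitz.
- A function $g:H\to\mathbb R$ is a *proximity function with constant $L>0$*, written $g\in\mathcal P_L$, if
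$$g(x)=\tfrac12\|Fx-P_QFx\|^2,\quad\forall x\in H,\tag{1.1}$$
for some Hilbert space $H_2$, some nonempty closed convex $Q\subset H_2$, and some linear $F:H\to H_2$ with $\|F\|^2\le L$. We call $\rho=\sqrt{2g}$ the *residual*.

Our subject is the constrained convex minimization problem
$$\min_{x\in C}g(x).\tag{1.2}$$

The split feasibility problem (SFP) of finding $x\in C$ with $Fx\in Q$ goes back to Censor and Elfving [1] in 1994. In 2002, Byrne [2] proposed the CQ algorithm, which is the gradient-projection algorithm for (1.2) with the objective (1.1); see also Xu [3].

In 2015, Tian, Jiao and Liou [4] combined gradient-projection, forward-backward and viscosity steps, and applied the resulting scheme to the SFP. They summarize this application as a transformation of (1.2) into an SFP under suitable conditions. Their Theorem 3.3 passes in the opposite direction, from an SFP to (1.2), and the conditions are not identified. This suggests the question of the present paper:

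*Which problems (1.2) are split feasibility problems, and how much easier are they than the others?*

For the first half of the question, the closest results we know are Moreau's characterization of smooth convex functions as envelopes [5], the interpolation conditions of Taylor, Hendrickx and Glineur [6], and Combettes' study of proximal mappings composed with linear operators [7]. We know of no earlier intrinsic description of $\mathcal P_L$.

For the second half, exact answers are known for a smaller class and for a larger one. In 1992, Nemirovsky [8] treated consistent linear equations. If a solution lies within distance $R$ of the starting point, the optimal residual after $N$ steps is $\sqrt LR/(2N+1)$.

For all $L$-smooth convex functions and $C=H$, the optimized gradient method of Drori and Teboulle [9] and Kim and Fessler [10] was proved exactly optimal by Drori [11] in 2017. In 2023, Jang, Das Gupta and Ryu [12] settled the constrained case. If a minimizer lies within distance $R$ of $x_0$, their method OptISTA satisfies
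$$g(x_N)-\min_Cg\le\frac{LR^2}{2(\hat\theta_N^2-1)},\qquad\hat\theta_N\sim\frac N{\sqrt2},\tag{1.3}$$
and they give a matching lower bound. Further exact results appear in [13, 14]. To our knowledge, (1.3) is also the best published guarantee for minimizing (1.1) over $C$ from values and gradients.

In 2016, Su, Boyd and Candès [15, Section 4.2] found that convexity of $\sqrt{g-\min g}$ improves their bound for an unconstrained inertial differential equation by a factor of four. Such flatness conditions are studied further in [16]. Their factor anticipates the case $\delta=0$ below.

In this paper we prove three results.

1. A nonnegative function belongs to $\mathcal P_L$ exactly when it is $L$-smooth and has a convex square root. One can always take $H_2=H\times\mathbb R$ (Theorem 3.1).
2. Let $x_0\in C$, and suppose it is known that
$$\|u-x_0\|\le R\quad\text{and}\quad\rho(u)\le\delta\quad\text{for some }u\in C.\tag{1.4}$$
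For every $N\ge1$, $R>0$ and $\delta\ge0$, with $\dim H\ge2N+2$, we find the exact minimax residual over deterministic methods using $N$ values and gradients. We also give a method that attains it (Theorems 3.3 and 3.4).
3. In infinite dimension, we obtain a closed formula for the number of evaluations, with a logarithmic error that is uniform in all parameters (Theorem 3.5).

In inverse problems, $\delta$ in (1.4) is the noise level. The lower bound also covers methods that know $F$ and project points $Fv$ of their choice onto $Q$, such as the CQ algorithm and its regularized, inertial and self-adaptive variants. It does not cover methods that evaluate $P_Q$ outside the range of $F$, as primal-dual methods do.

Several ideas are borrowed. The method combines the doubled steps of [10] with the projection of an auxiliary sequence, as in Auslender and Teboulle [17]. Reading step sizes off the multipliers of a worst-case proof is the approach of [9, 18]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [19].

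Section 2 collects standard facts and constructs the step sizes. Section 3 contains the theorems and their application to the consistent SFP. Section 4 concludes.

## 2 Preliminaries

Replacing $(F,Q)$ by $(F/\sqrt L,Q/\sqrt L)$ shows that $g\in\mathcal P_L$ if and only if $g/L\in\mathcal P_1$. We therefore take $L=1$ unless stated otherwise.

The first two lemmas are standard; see [20], and [5] for Lemma 2.2(ii).

**Lemma 2.1** *A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,p-z\rangle\ge0$ for every $z\in C$. The function $d(\cdot,C)$ is convex, and $\frac12d(\cdot,C)^2$ is $1$-smooth with gradient $I-P_C$.*

**Lemma 2.2** *Let $g$ be $1$-smooth.*

(i) *$g(v)\le g(y)+\langle\nabla g(y),v-y\rangle+\frac12\|v-y\|^2$ for all $v,y\in H$.*

(ii) *If $g$ is convex, then $g(x)=\min_y\{f(y)+\frac12\|x-y\|^2\}$ for a proper lower semicontinuous convex function $f$, and $\inf f=\inf g$.*

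We now construct the step sizes. Fix $N\ge1$ and $\eta\in[0,1]$. To numbers $\theta_0,\dots,\theta_N$ we attach
$$\mu_j=\begin{cases}2\theta_j,&j<N,\\ \theta_N,&j=N,\end{cases}\qquad\lambda_j=\mu_j(\theta_j-1),\qquad\Lambda_j=\lambda_j+\mu_j=\mu_j\theta_j.$$
Starting from $\theta_0=1$ and $w_{-1}=1$, define $\theta_j$ and $w_j$ by
$$w_j=w_{j-1}-\frac{w_{j-1}-\eta}{\mu_j}\quad(0\le j\le N),\qquad\lambda_jw_j=\Lambda_{j-1}w_{j-2}\quad(1\le j\le N).\tag{2.1}$$
Explicitly, $\theta_j$ is the root greater than $1$ of the quadratic equation
$$(\theta_j-1)\big((\mu_j-1)w_{j-1}+\eta\big)=2\theta_{j-1}^2w_{j-2}.\tag{2.2}$$

If $w_{j-1},w_{j-2}>0$, this root exists and is unique, since the left side increases strictly from $0$ to $\infty$ on $[1,\infty)$. Then $\mu_j>1$, and so $w_j>0$. By induction all these numbers are well defined and continuous in $\eta$. For $\eta<1$ we have $1=w_{-1}>w_0>\dots>w_N>\eta$. For $\eta=1$ all $w_j$ equal $1$.

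Note that $\lambda_0=0$. We also set $\lambda_{N+1}=0$, and we read any term containing one of these two factors as zero. Put
$$r_j=\sqrt{w_{j-1}w_j},\qquad\xi_j=\sqrt{\mu_jw_j(w_{j-1}-\eta)},$$
$$S=\Big(\sum_{j=0}^N\xi_j^2\Big)^{1/2},\qquad m=\sum_{j=0}^N\mu_jw_j,\qquad\sigma=\frac\eta m.$$

**Lemma 2.3** *For vectors $v_0,\dots,v_N,v$ in a Hilbert space, let*
$$W\big((v_j);v\big)=\sum_{j=0}^N\Big(\mu_j^2\|v_j\|^2-2\lambda_j\langle v_j,v_{j-1}\rangle-2\mu_j\langle v_j,v\rangle\Big).$$
*If $\eta>0$, then $W((v_j);v)\ge-\|v\|^2/\sigma$. If $\eta=0$, then $W((v_j);0)\ge0$.*

*Proof* By (2.1), $\mu_j^2w_j-\mu_j\eta=\mu_j(\mu_j-1)w_{j-1}$. The coefficient $\mu_j(\mu_j-1)$ equals $\lambda_j+\Lambda_j$ for $j<N$, and $\lambda_N$ for $j=N$. The second relation in (2.1) therefore gives
$$\mu_j^2w_j=\lambda_jw_{j-1}+\lambda_{j+1}w_{j+1}+\mu_j\eta,\qquad0\le j\le N.$$
In both cases of the lemma we may write $v_j=w_j\tilde v_j$ and $v=\eta\tilde v$. Substitution yields
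$$W=\sum_{j=1}^N\lambda_jr_j^2\|\tilde v_j-\tilde v_{j-1}\|^2+\eta\sum_{j=0}^N\mu_jw_j\|\tilde v_j-\tilde v\|^2-\eta m\|\tilde v\|^2,$$
which proves both assertions. $\square$

**Lemma 2.4** *The following statements hold.*

(i) *$\theta_j\ge(j+2)/2$ and $\mu_j\ge2$ for $0\le j\le N$.*

(ii) *$S^2+\eta m=\theta_N^2r_N^2$.*

(iii) *$\sigma\le\theta_N^{-2}\le\frac12\prod_{j=1}^N(1-1/\theta_j)$.*

*Proof* Since $w_j\le w_{j-2}$, relation (2.1) gives $\lambda_j\ge2\theta_{j-1}^2$ for $1\le j\le N$. Hence $\theta_j(\theta_j-1)\ge\theta_{j-1}^2$, and so $\theta_j\ge\theta_{j-1}+\frac12$. Also $\theta_N(\theta_N-1)=\lambda_N\ge2$, so $\mu_N\ge2$. This proves (i).

Multiplying the second relation in (2.1) by $w_{j-1}$ gives
$$\lambda_jr_j^2=\Lambda_{j-1}r_{j-1}^2.\tag{2.3}$$
Thus $S^2+\eta m=\sum_j\mu_jr_j^2=\sum_j(\Lambda_j-\lambda_j)r_j^2=\Lambda_Nr_N^2$, which is (ii).

For $\eta>0$, apply Lemma 2.3 in $\mathbb R$ with all entries equal to $1$. Then $W=\sum_j(\mu_j^2-2\Lambda_j)=-\theta_N^2$, so $\sigma\le\theta_N^{-2}$. This is trivial for $\eta=0$. Finally, by (2.3),
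$$\prod_{j=1}^N\Big(1-\frac1{\theta_j}\Big)=\prod_{j=1}^N\frac{\lambda_j}{\Lambda_j}=\frac{\Lambda_0r_0^2}{\Lambda_Nr_N^2}\ge\frac2{\theta_N^2}.\qquad\square$$

**Lemma 2.5** *Put $R_\eta=(1-\sigma)S$ and $\delta_\eta=(\eta^2+\sigma^2S^2)^{1/2}$. As $\eta$ runs through $[0,1)$, the ratio $\delta_\eta/R_\eta$ takes every value in $[0,\infty)$.*

*Proof* The ratio is continuous on $[0,1)$ and vanishes at $0$. As $\eta\to1$, we have $S\to0$, while $\delta_\eta\ge\eta$. $\square$

## 3 Main results

For a differentiable function $g:H\to[0,\infty)$ we write
$$\rho(x)=\sqrt{2g(x)},\qquad Tx=x-\nabla g(x),\qquad h(x)=\sqrt{2g(x)-\|\nabla g(x)\|^2},$$
the last whenever the radicand is nonnegative. We begin with the characterization.

**Theorem 3.1** *For $g:H\to[0,\infty)$, the following are equivalent.*

(a) *$g\in\mathcal P_1$.*

(b) *$g$ is $1$-smooth and $\sqrt g$ is convex.*

(c) *$g$ is differentiable, $\|\nabla g\|^2\le2g$, and*
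$$\langle\nabla g(x),Tx-Ty\rangle\ge h(x)\big(h(x)-h(y)\big),\quad\forall x,y\in H.\tag{3.1}$$

(d) *There is a nonempty closed convex $Q\subset H\times\mathbb R$ such that $g(x)=\frac12d((x,0),Q)^2$ for all $x\in H$.*

*Proof* Clearly (d) implies (a), and (a) implies (b) by Lemma 2.1.

Assume (b). Lemma 2.2(i) can be written as
$$\rho(v)^2\le2g(y)-\|\nabla g(y)\|^2+\|v-Ty\|^2.$$
Taking $v=Ty$ shows that $h(y)$ is defined, and hence
$$\rho(v)^2\le h(y)^2+\|v-Ty\|^2.\tag{3.2}$$

Fix $x,y$ and put $G=\nabla g(x)$. If $\rho(x)=0$, then $G=0$ and $h(x)=0$, so (3.1) holds. Otherwise the convex function $\rho$ has gradient $G/\rho(x)$ at $x$. Therefore
$$\rho(x)\rho(v)\ge\rho(x)^2+\langle G,v-x\rangle=h(x)^2+\langle G,v-Tx\rangle.$$
Choose $v=Ty+tG$ with $t>0$. By (3.2),
$$\rho(x)\rho(v)\le\frac t2\rho(x)^2+\frac1{2t}\rho(v)^2\le t\|G\|^2+\frac t2h(x)^2+\frac1{2t}h(y)^2.$$
When we compare the two estimates, the term $t\|G\|^2$ cancels, and we obtain
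$$h(x)^2+\langle G,Ty-Tx\rangle\le\frac t2h(x)^2+\frac1{2t}h(y)^2.$$
The infimum of the right side over $t>0$ is $h(x)h(y)$. This proves (c).

Assume (c). Let $Q$ be the closed convex hull of the points $p_y=(Ty,h(y))$, $y\in H$. We have $(x,0)-p_x=(\nabla g(x),-h(x))$. Thus (3.1) says that
$$\langle(x,0)-p_x,\,p_x-z\rangle\ge0$$
for every $z=p_y$, and hence for every $z\in Q$. By Lemma 2.1, $P_Q(x,0)=p_x$. Consequently $d((x,0),Q)^2=\|\nabla g(x)\|^2+h(x)^2=2g(x)$, which is (d). $\square$

The last paragraph of the proof works verbatim for values and gradients prescribed on any nonempty set $X\subset H$. Such data come from a function in $\mathcal P_1$ if and only if they satisfy the two inequalities in (c) on $X$. In particular, this settles the case of an objective given only on $C$.

Not every smooth convex function qualifies. Let $g$ be the Huber function on $\mathbb R$, equal to $x^2/2$ for $|x|\le1$ and to $|x|-\frac12$ otherwise. For every $c\ge0$, the function $\sqrt{g+c}$ is strictly concave on $(1,\infty)$. Hence $g+c$ belongs to no class $\mathcal P_L$. An approximate transformation does exist, at the price of a large residual.

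**Proposition 3.2** *Let $g\ge0$ be convex and $1$-smooth. For every $c>0$ there is $g_c\in\mathcal P_1$ such that*
$$g\le g_c-\frac{c^2}2\le g+\frac{g^2}{2c^2}.$$

*Proof* Take $f\ge0$ from Lemma 2.2(ii), and let $Q=\{(y,t):t\ge c+f(y)/c\}$. Then
$$g_c(x):=\tfrac12d((x,0),Q)^2=\frac{c^2}2+\min_y\Big\{\tfrac12\|x-y\|^2+f(y)+\frac{f(y)^2}{2c^2}\Big\}.$$
The lower bound is immediate. For the upper bound, insert the minimizer $y$ from Lemma 2.2(ii), which satisfies $0\le f(y)\le g(x)$. $\square$

This suggests that any advantage of $\mathcal P_1$ over general smooth convex functions depends on $\delta$ in (1.4). In the following method, the parameter $\eta$ accounts for this dependence.

Given $x_0\in C$, $N\ge1$ and $\eta\in[0,1]$, take $\theta_j$ and $\sigma$ from Section 2. Let
$$C'=\{z\in H:\sigma x_0+(1-\sigma)z\in C\}.$$
This is a dilation of $C$ about $x_0$. Projecting onto it costs one projection onto $C$, since
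$$P_{C'}v=\frac{P_C\big(\sigma x_0+(1-\sigma)v\big)-\sigma x_0}{1-\sigma}.$$
Set $y_0=z_0=x_0$, and for $j=0,\dots,N-1$ let
$$\begin{cases}z_{j+1}=P_{C'}\big(z_j-2\theta_j\nabla g(x_j)\big),\\[2pt] y_{j+1}=x_j+\dfrac{z_{j+1}-z_j}{2\theta_j},\\[6pt] x_{j+1}=\Big(1-\dfrac1{\theta_{j+1}}\Big)y_{j+1}+\dfrac1{\theta_{j+1}}z_{j+1}.\end{cases}\tag{3.3}$$

**Theorem 3.3** *Let $g\in\mathcal P_1$ and $x_0\in C$. The points $x_1,\dots,x_N$ generated by (3.3) lie in $C$. If $\eta>0$, then*
$$\theta_N^2\,\rho(x_N)^2\le\frac{\|x_0-u\|^2}{1-\sigma}+\frac{\rho(u)^2}\sigma,\quad\forall u\in C.\tag{3.4}$$
*If $\eta=0$, then $\theta_N\rho(x_N)\le\|x_0-u\|$ for every $u\in C$ with $\rho(u)=0$.*

*Proof* *Step 1: feasibility.* For $0\le j<N$, scheme (3.3) gives
$$y_{j+1}=\Big(1-\frac1{\theta_j}\Big)y_j+\frac{z_j+z_{j+1}}{2\theta_j}.$$
Hence, for $k\ge1$, the point $x_k$ is a convex combination of $z_0,\dots,z_k\in C'$. The weight of $z_0=x_0$ is $\frac12\prod_{j=1}^k(1-1/\theta_j)$, which is at least $\sigma$ by Lemma 2.4(iii). Thus $x_k\in\sigma x_0+(1-\sigma)C'=C$.

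*Step 2: the inequalities for $g$.* Put $G_j=\nabla g(x_j)$, $h_j=h(x_j)$ and $p=Tu$. For the analysis only, let $z_{N+1}=P_{C'}(z_N-\mu_NG_N)$. Define $s_0,\dots,s_N$ by
$$z_j-\mu_jG_j=z_{j+1}+\mu_js_j.$$
By Lemma 2.1,
$$\langle s_j,z_{j+1}-z\rangle\ge0,\quad\forall z\in C'.\tag{3.5}$$
From (3.3) we have $\Lambda_jx_j=\lambda_jy_j+\mu_jz_j$ for $0\le j\le N$, and $y_j=Tx_{j-1}-s_{j-1}$ for $1\le j\le N$. It follows that
$$\Lambda_jTx_j-\lambda_jTx_{j-1}-\mu_jp=\mu_j(z_j-p)-\Lambda_jG_j-\lambda_js_{j-1}.$$

Apply (3.1) to the pair $(x_j,x_{j-1})$ with weight $\lambda_j$ and to the pair $(x_j,u)$ with weight $\mu_j$. Adding, we get
$$\Lambda_j\big(h_j^2+\|G_j\|^2\big)-\lambda_jh_jh_{j-1}-\mu_jh_jh(u)\le\mu_j\langle G_j,z_j-p\rangle-\lambda_j\langle G_j,s_{j-1}\rangle.$$
We double this inequality and sum over $j$. Since $2\Lambda_j=\mu_j^2$ for $j<N$ and $2\Lambda_N=\mu_N^2+\theta_N^2$, the result is
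$$\theta_N^2\rho(x_N)^2+W\big((h_j);h(u)\big)\le\sum_{j=0}^N\Big(2\mu_j\langle G_j,z_j-p\rangle-\mu_j^2\|G_j\|^2-2\lambda_j\langle G_j,s_{j-1}\rangle\Big).\tag{3.6}$$

*Step 3: the inequalities for $C'$.* Let $p'=P_{C'}p$. By (3.5) with $z=p'$,
$$\begin{aligned}2\mu_j\langle G_j,z_j-p\rangle-\mu_j^2\|G_j\|^2&=\|z_j-p\|^2-\|z_{j+1}-p+\mu_js_j\|^2\\&\le\|z_j-p\|^2-\|z_{j+1}-p\|^2-\mu_j^2\|s_j\|^2+2\mu_j\langle s_j,p-p'\rangle.\end{aligned}$$
For $j\ge1$, (3.5) also gives $\langle s_{j-1},z_j-z_{j+1}\rangle\ge0$. Since $G_j=(z_j-z_{j+1})/\mu_j-s_j$, this implies
$$-\langle G_j,s_{j-1}\rangle\le\langle s_j,s_{j-1}\rangle.$$
Insert both estimates into (3.6) and use $\|z_{N+1}-p\|\ge\|p-p'\|$. The form $W$ appears a second time:
$$\theta_N^2\rho(x_N)^2\le\|x_0-p\|^2-\|p-p'\|^2-W\big((h_j);h(u)\big)-W\big((s_j);p-p'\big).\tag{3.7}$$

*Step 4: conclusion.* Suppose that $\eta=0$ and $\rho(u)=0$. Then $C'=C$, $h(u)=0$ and $p=p'=u$. Both forms in (3.7) are nonnegative by Lemma 2.3, and the claim follows.

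Suppose that $\eta>0$. Write $u=\sigma x_0+(1-\sigma)u'$ with $u'\in C'$. By Lemma 2.3 and $\|p-p'\|\le\|p-u'\|$,
$$\begin{aligned}\sigma\theta_N^2\rho(x_N)^2&\le\sigma\|x_0-p\|^2+(1-\sigma)\|u'-p\|^2+h(u)^2\\&=\|u-p\|^2+\sigma(1-\sigma)\|x_0-u'\|^2+h(u)^2\\&=\rho(u)^2+\frac\sigma{1-\sigma}\|x_0-u\|^2.\end{aligned}$$
This is (3.4). $\square$

For $\eta=1$, equation (2.2) is the recursion of [10, 12], and Lemma 2.4(ii) gives $\sigma=\theta_N^{-2}$. In that case (3.4) reduces to (1.3). We show next that each $\eta<1$ gives an exactly optimal method for a corresponding residual level.

An *$N$-call method* is a deterministic rule that knows $C$, $x_0$, $R$ and $\delta$. It chooses points $v_0,\dots,v_{N-1}\in H$ one after another, receives $g(v_j)$ and $\nabla g(v_j)$ after each choice, and returns $v_N\in C$. Its other computations are unrestricted. Define
$$E_N(R,\delta)=\inf\,\sup\,\rho(v_N).$$
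Here the infimum is over $N$-call methods, and the supremum is over all $C$, $x_0\in C$ and $g\in\mathcal P_1$ that satisfy (1.4).

**Theorem 3.4** *Let $N\ge1$, $R>0$, $\delta\ge0$ and $\dim H\ge2N+2$. Choose $\eta\in[0,1)$ with $\delta_\eta/R_\eta=\delta/R$, as in Lemma 2.5. Then*
$$E_N(R,\delta)=\frac R{R_\eta}\,r_N,\tag{3.8}$$
*and method (3.3) attains this value.*

*The lower bound already holds for $C=H$ and the fixed operator $Fx=(x,0)$. It remains valid if the method knows $F$ and receives the whole vector $P_QFv_j$ at each call.*

*Proof* The class $\mathcal P_1$ is invariant under translations and under the scalings $g\mapsto c^2g(\cdot/c)$, $c>0$. We may therefore assume $x_0=0$, $R=R_\eta$ and $\delta=\delta_\eta$.

*Step 1: the upper bound.* If $\eta>0$, then (3.4) and Lemma 2.4(ii) give
$$\theta_N^2\rho(x_N)^2\le(1-\sigma)S^2+\eta m+\sigma S^2=\theta_N^2r_N^2.$$
If $\eta=0$, then $R=S=\theta_Nr_N$, and Theorem 3.3 again gives $\rho(x_N)\le r_N$.

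*Step 2: the adversary.* Take $C=H$ and any $N$-call method. Define $a_j>0$ by
$$1+a_j^2=\frac{w_{j-1}}{w_j}.$$
When the method produces $v_j$, where $0\le j\le N$, choose a unit vector $e_j$ orthogonal to $v_0,\dots,v_j$ and $e_0,\dots,e_{j-1}$. The assumption on the dimension permits this. Put
$$D_j=\{(y,t)\in H\times\mathbb R:t+a_j\langle e_j,y\rangle\ge w_{j-1}\},\qquad Q_j=D_0\cap\dots\cap D_j.$$
For $j<N$, answer the call at $v_j$ as if $Fx=(x,0)$ and $Q=Q_j$. The final instance uses $Q=Q_N$.

*Step 3: the answers are correct for the final instance.* Let $(y,t)=P_{Q_j}(v_j,0)$. Since the $e_i$ are orthonormal, minimizing first over $y$ gives
$$y=v_j+\sum_{i\le j}\Big(\frac{w_{i-1}-t}{a_i}-\langle e_i,v_j\rangle\Big)_+e_i.$$
As $\langle e_j,v_j\rangle=0$, the number $t$ minimizes
$$\tau\mapsto\tau^2+\frac{(w_{j-1}-\tau)_+^2}{a_j^2}+\sum_{i<j}\Big(\frac{w_{i-1}-\tau}{a_i}-\langle e_i,v_j\rangle\Big)_+^2.$$
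The last sum is nonincreasing in $\tau$. The sum of the first two terms is strictly decreasing for $\tau\le w_{j-1}/(1+a_j^2)=w_j$. Hence $t\ge w_j$.

For $i>j$ we have $\langle e_i,y\rangle=0$ and $w_{i-1}\le w_j\le t$, so $(y,t)\in D_i$. Thus $(y,t)\in Q_N\subset Q_j$, which proves $P_{Q_N}(v_j,0)=P_{Q_j}(v_j,0)$. The values and gradients at $v_j$ therefore agree as well.

*Step 4: the instance satisfies (1.4) and is hard.* By (2.1), $a_j\xi_j=w_{j-1}-\eta$. Hence $p=\sum_j\xi_je_j$ satisfies $(p,\eta)\in Q_N$ and $\|p\|=S$. For $u=(1-\sigma)p$ we obtain
$$\|u\|=R_\eta,\qquad\rho(u)\le\|(u,0)-(p,\eta)\|=\delta_\eta.$$
On the other hand, $\langle e_N,v_N\rangle=0$, and so
$$\rho(v_N)\ge d\big((v_N,0),D_N\big)=\frac{w_{N-1}}{\sqrt{1+a_N^2}}=r_N.\qquad\square$$

Formula (3.8) is exact but recursive. To put it in closed form, define for $r>\delta\ge0$
$$\Phi(r,\delta)=\int_r^\infty\frac{dw}{w(w-\delta)^2}.$$
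For $\varepsilon>0$, partial fractions give
$$\Phi(\delta+\varepsilon,\delta)=\frac1{\delta^2}\Big(\frac\delta\varepsilon-\log\Big(1+\frac\delta\varepsilon\Big)\Big)\quad(\delta>0),\qquad\Phi(\varepsilon,0)=\frac1{2\varepsilon^2}.$$

**Theorem 3.5** *Let $H$ be infinite-dimensional. There is an absolute constant $c$ such that, for all $N\ge1$, $R>0$ and $\delta\ge0$, we have $E_N(R,\delta)>\delta$ and*
$$\Big|R\sqrt{\Phi\big(E_N(R,\delta),\delta\big)}-N\Big|\le c\log(N+1).\tag{3.9}$$
*Consequently, for $\varepsilon>0$, the least $N\ge1$ with $E_N(R,\delta)\le\delta+\varepsilon$ equals*
$$M+O\big(\log(M+2)\big),\qquad M=R\sqrt{\Phi(\delta+\varepsilon,\delta)},$$
*with an absolute implied constant.*

*Proof* Since $\Phi$ is homogeneous of degree $-2$, we may assume $R=R_\eta$, $\delta=\delta_\eta$ and $E_N=r_N$, with $\eta<1$. All implied constants below are absolute.

Put $b_j=w_j-\eta$ and $q_j=1-1/\mu_j$. By (2.1) and Lemma 2.4(i),
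$$b_j=q_jb_{j-1},\qquad q_j\le\frac{w_j}{w_{j-1}}\le1,\qquad\log q_j=O\Big(\frac1{j+1}\Big).\tag{3.10}$$

*Step 1: an almost conserved quantity.* Let $K_j=\sqrt{2\Lambda_j}\,r_jb_j$ and $K=K_{N-1}$. By (2.3), $K_j^2/K_{j-1}^2=q_j^2\Lambda_j/\lambda_j$. For $j=N$ this ratio equals $q_N$. For $1\le j<N$ we have $\mu_j\ge j+2$, and
$$1\le\frac{K_j^2}{K_{j-1}^2}=1+\frac1{\mu_j(\mu_j-2)}\le1+\frac1{j(j+2)}.$$
Hence $\log(K_j/K)=O(1/(j+1))$ for all $j$. Moreover,
$$\xi_j^2=\frac{\mu_j}{\sqrt{2\Lambda_j}}\cdot\frac{K_j}{q_j}\sqrt{\frac{w_j}{w_{j-1}}},$$
where the first factor is $1$ for $j<N$ and $1/\sqrt2$ for $j=N$. With (3.10), this gives
$$\log\frac{\xi_j^2}K=O\Big(\frac1{j+1}\Big)\quad(j<N),\qquad\log\frac{\xi_N^2}K=O(1).\tag{3.11}$$
In particular, $S^2/K=N+O(\log(N+1))$.

*Step 2: the integral.* The interval $[w_j,w_{j-1}]$ has length $b_{j-1}/\mu_j$, and $\xi_j^2=\mu_jw_jb_{j-1}$. By (3.10),
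$$\frac{q_j}{\xi_j^2}\le\int_{w_j}^{w_{j-1}}\frac{dw}{w(w-\eta)^2}\le\frac1{q_j^2\xi_j^2}.$$
The integral over $[1,\infty)$ is at most $1/(1-\eta)\le2/\xi_0^2$. Since $w_N\le r_N\le w_{N-1}$, estimate (3.11) yields
$$K\,\Phi(r_N,\eta)=N+O(\log(N+1)).$$
The geometric mean of $S^2/K$ and $K\Phi(r_N,\eta)$ lies between these two numbers. Therefore
$$S\sqrt{\Phi(r_N,\eta)}=N+O(\log(N+1)).\tag{3.12}$$

*Step 3: passing from $(S,\eta)$ to $(R,\delta)$.* Lemma 2.4(iii) gives $m\ge\theta_N^2\eta$. Lemma 2.4(ii) then gives $S^2\le\theta_N^2(r_N^2-\eta^2)$. Hence
$$\delta^2-\eta^2=\sigma^2S^2\le\theta_N^{-2}(r_N^2-\eta^2).$$
It follows that $\eta\le\delta<r_N$, and that
$$\Big(\frac{\delta-\eta}{r_N-\eta}\Big)^2\le\frac{\delta-\eta}{r_N-\eta}\cdot\frac{\delta+\eta}{r_N+\eta}\le\theta_N^{-2}.$$
Thus $(1-1/\theta_N)(w-\eta)\le w-\delta\le w-\eta$ for all $w\ge r_N$. By Lemma 2.4, we conclude that $\Phi(r_N,\delta)=\Phi(r_N,\eta)(1+O(1/N))$ and $R=S(1+O(N^{-2}))$. So (3.12) implies (3.9).

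Finally, $E_N\le\delta+\varepsilon$ holds exactly when $R\sqrt{\Phi(E_N,\delta)}\ge M$. By (3.9), this fails for $N<M-c\log(M+1)$. It holds for $N\ge M+c'\log(M+2)$, where $c'$ is a suitable absolute constant. $\square$

For general $L$, one applies (3.3) to $g/L$ and replaces $R$ by $\sqrt LR$ in Theorems 3.4 and 3.5.

To compare with (1.3), suppose that $u$ in (1.4) is a minimizer with $\rho(u)=\delta$. The bound (1.3) guarantees the residual $\delta+\varepsilon$ after asymptotically $R\sqrt{2L/(\varepsilon(2\delta+\varepsilon))}$ steps. With $t=\delta/\varepsilon$, the ratio of $M$ to this number is
$$\sqrt{\frac{(2t+1)\big(t-\log(1+t)\big)}{2t^2}}.$$
This is less than $1$ for every $t>0$, because $\log(1+t)>t/(2t+1)$. It tends to $1/2$ as $t\to0$, is about $0.68$ at $t=1$, and tends to $1$ as $t\to\infty$, in line with Proposition 3.2.

We finish with the consistent SFP, for which the method needs no knowledge of $R$.

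**Theorem 3.6** *Suppose that $\|F\|^2\le L$ and that $V=\{x\in C:Fx\in Q\}$ is nonempty. Let $x_0\in C$. Run (3.3) with $\eta=0$, so that $C'=C$, and with $L^{-1}F^*(I-P_Q)F$ in place of $\nabla g$. Then $x_N\in C$ and*
$$d(Fx_N,Q)\le\frac{\sqrt L\,d(x_0,V)}{\theta_N}\le\frac{\sqrt L\,d(x_0,V)}{\sqrt2\,N+1}.$$
*If $\dim H\ge2N+2$, no $N$-call method satisfies the first inequality on all such problems with a number larger than $\theta_N$. Moreover, $\theta_N=\sqrt2\,N+O(\log(N+1))$.*

*Proof* Apply Theorem 3.3 to $g/L$ with $u=P_Vx_0$ to get the first inequality. For $\eta=0$ we have $R_\eta=\theta_Nr_N$, so Theorem 3.4 gives $E_N(R,0)=R/\theta_N$. This proves optimality, and (3.9) gives the asymptotic formula for $\theta_N$.

For the second inequality, note that for $\eta=0$ equation (2.2) becomes
$$2(\theta_j-1)(\mu_j-1)=\frac{\mu_{j-1}^3}{\mu_{j-1}-1},\qquad\mu_0=2.\tag{3.13}$$
The right side exceeds $\mu_{j-1}(\mu_{j-1}+1)$. For $j<N$ the left side is $(\mu_j-2)(\mu_j-1)$, so $\mu_j>\mu_{j-1}+2$. Hence $\mu_{N-1}\ge2N$. For $j=N$ we obtain $2(\theta_N-1)^2>4N^2$. $\square$

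For $N=1$ and $N=2$, (3.13) gives the denominators $3$ and $4.52\ldots$. The corresponding denominators from (1.3) are $1.73\ldots$ and $2.66\ldots$.

## 4 Conclusion

A nonnegative smooth function is the proximity function of a split feasibility problem precisely when its square root is convex. Inequality (3.1) expresses this property in terms of values and gradients. It leads to a gradient-projection method that is exactly optimal for every budget and every known residual level, among deterministic methods that use values and gradients in sufficiently high dimension.

In this model a consistent SFP needs asymptotically $\sqrt2$ times as many evaluations as a linear equation, and half as many as the general bound (1.3) requires. Theorem 3.5 describes how the latter gain disappears as the residual level grows relative to the tolerance.
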